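# An Exact Criterion for Feedback Spiking Neural Networks to Reach the Equilibrium State at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback spiking neural networks can be trained by differentiating a fixed-point equation for their average firing rates. The convergence theorem behind this method, due to Xiao et al., assumes that the feedback matrix is a contraction and that a residual membrane potential stays bounded. The second assumption already says that the equation is solved up to $O(1/T)$ after $T$ time steps. In this work, we determine exactly which weight matrices give this rate. The criterion, which we call locking, is a qualitative property of a noise-free relay network. If it holds, the error is at most a constant times $1/T$ plus an input error term, with one constant for all inputs, and the same estimate extends to every leak factor. If it fails, then either some input has several equilibria, or some input whose average converges at rate $1/T$ produces an error that is not $o(T^{-1/2})$. The exponent $1/2$ in this gap is sharp. The locking matrices strictly contain the diagonally stable ones, which include all contractive networks. As a consequence, the boundedness assumption can be deleted from all three theorems of Xiao et al.

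## 1 Introduction

Spiking neural networks (SNNs) compute with binary events, which makes them economical on neuromorphic hardware and difficult to differentiate. Xiao et al. [1] avoid this difficulty for feedback spiking neural networks (FSNNs) by working with the limit of the average firing rates. They identify the limit as the solution of
$$a^*=\sigma\big((Wa^*+q)/V_{th}\big),$$
where $W$ is the feedback matrix, $q$ is the limiting average input current, $V_{th}$ is the threshold, and $\sigma$ clips to $[0,1]$. The network can then be trained as a deep equilibrium model [2].

Their theorem has two hypotheses on the network. The first is $\|W\|_2<V_{th}$, which excludes strong inhibition and strong antisymmetric coupling. The second is that a component $u^+$ of the membrane potential is bounded in time. This is a hypothesis on the trajectory, and it is not derived from the weights. Since $u^+[T]$ is $T$ times the residual of the fixed-point iteration, it contains the main difficulty of the problem: a spike cannot be withdrawn, and a premature spike can cause further errors through the feedback loop.

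In this work, we replace both hypotheses by a single necessary and sufficient condition on the weights. Our contributions are as follows.

1. We characterize the weight matrices for which discrete FSNNs approach a unique equilibrium at the optimal rate. The resulting bound is uniform over inputs, including equilibria arbitrarily close to silence or saturation. It covers the integrate and fire (IF) and leaky integrate and fire (LIF) models with the same constant.
2. We prove a gap theorem. If the error is $o(T^{-1/2})$ for every input with bounded accumulated deviation from its mean, then the uniform $O(1/T)$ bound holds. A network of three neurons shows that $o$ cannot be replaced by $O$.
3. We verify the condition whenever $V_{th}I-W$ is diagonally stable, and for some matrices beyond this class. This gives quantitative versions of the continuous, discrete and multi-layer theorems of [1] with no assumption on membrane potentials.

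## 2 Related Work

**Equilibrium of Spiking Neural Networks.** Our starting point is Theorems 1–3 of [1]. For symmetric networks arising from optimization, Tang et al. [3] prove convergence of firing rates, and Chou et al. [4] give quantitative bounds. Oh and Lee [5] treat nonsymmetric weights that are contractive in the maximum norm. They obtain convergence for IF neurons and an error proportional to the leak for LIF neurons. These works give sufficient conditions. We give an exact one, which contains contractivity in both the Euclidean and the maximum norm.

**Frank–Wolfe Dynamics.** With constant input, and up to a bounded offset in the potentials, an IF network runs the Frank–Wolfe method for an affine variational inequality on the cube. Hough [6] proves convergence of this method for monotone operators. Harks [7, 8] studies quantitative bounds on polytopes, including affine strongly monotone problems with an interior solution. We claim no priority for rates on a single strongly monotone instance. Our results concern the exact class of matrices, which goes beyond monotonicity, the uniformity over inputs, and the gap between rates.

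**Relay Systems and Fluid Limits.** Several of our tools are classical. The Lyapunov argument under diagonal stability follows Forti and Nistri [9] and Chen [10]. The compactness argument that makes attraction uniform in a homogeneous system follows Stolyar [11]. Lemma 2(1) is a case of the oscillation inequality of Bernard and El Kharroubi [12] and Williams [13], which we reprove for completeness. The three-neuron spiral is of the type found in [12], and diagonal stability of rings is described by the secant criterion [14].

## 3 Preliminaries

### 3.1 Spiking Neural Network Models

We divide potentials, weights and currents by the threshold, so that $V_{th}=1$, and we put $R=I-W\in\mathbb R^{n\times n}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Let $x[t]\in\mathbb R^n$ be the total external current, which is $\mathbf F\mathbf x[t-1]+\mathbf b$ in [1]. Starting from $u[0]=s[0]=0$, the discrete model is
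$$
P[t]=\lambda u[t-1]+Ws[t-1]+x[t]-\mathbf 1,\qquad s[t]=H(P[t]),\qquad u[t]=P[t]+\mathbf 1-s[t].\tag{1}
$$
Here $H$ is the Heaviside function, with either value $0$ or $1$ at zero. The IF model has $\lambda=1$, and the LIF model has $0<\lambda<1$. The (weighted) average firing rate $a[t]$ is defined by
$$
\Lambda_t=\sum_{k=1}^t\lambda^{t-k},\qquad S[t]=\sum_{k=1}^t\lambda^{t-k}s[k],\qquad a[t]=S[t]/\Lambda_t .
$$
We measure the deviation of the input from a reference current $q$ by
$$
d[t]=\sum_{k=1}^t\lambda^{t-k}(x[k]-q),\qquad E_T=\max_{1\le t\le T}\lambda^{T-t}\|d[t]\|.
$$
If the (weighted) average input tends to $q$, as assumed in [1], then $E_T/\Lambda_T\to0$. For the IF model, we call an input *regular with mean $q$* if $d[t]$ is bounded. Constant and periodic inputs are regular.

### 3.2 The Fixed-Point Equation

An *equilibrium* for $q$ is a solution of $a=\sigma(Wa+q)$. One always exists by Brouwer's theorem. Equivalently,
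$$a\in\mathcal H(q-Ra),$$
where $\mathcal H$ is the coordinatewise set-valued step function with $\mathcal H(0)=[0,1]$.

A *P-matrix* is a matrix whose principal minors are all positive. By the Fiedler–Pták theorem (see [15]), $R$ is a P-matrix if and only if there is $\mu>0$ such that
$$\max_i v_i(Rv)_i\ge\mu\|v\|^2\quad\text{for all }v.\tag{2}$$
The following standard fact is proved in Appendix A.

**Lemma 1.** *The equilibrium is unique for every $q$ if and only if $R$ is a P-matrix. In that case it is a $(1/\mu)$-Lipschitz function $a^*(q)$.*

For the IF model, the quantity assumed bounded in [1] is
$$
u^+[t]=t\left(\sigma\Big(\tfrac{t-1}{t}Wa[t-1]+\tfrac1t\textstyle\sum_{k\le t}x[k]\Big)-a[t]\right).\tag{3}
$$
Convergence of the average input does not imply that $u^+$ is bounded, even for one neuron with $W=0$. Take currents $\pm1$ whose partial sums are $o(t)$, are unbounded above, and vanish infinitely often. At their zeros, $u^+[t]=-S[t]\to-\infty$.

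## 4 Main Results

In this section, we first introduce the criterion in a continuous view and show that it is exact for the discrete network. Then we give explicit conditions on the weights. Finally, we treat the multi-layer structure.

### 4.1 Characterization of Optimal Convergence

#### 4.1.1 Continuous View

We replace spike counts by Lipschitz functions and allow an error $\eta$ in the firing decision.

**Definition 1.** Let $\eta\ge0$. An *$\eta$-path* of $(R,q)$ from $z_0\in\mathbb R^n$ is a Lipschitz function $y$ on $[0,T]$ or $[0,\infty)$, with $y(0)=0$ and $\dot y\in[0,1]^n$, whose state $z(t)=z_0+tq-Ry(t)$ satisfies, almost everywhere,
$$z_i>\eta\ \Rightarrow\ \dot y_i=1,\qquad\qquad z_i<-\eta\ \Rightarrow\ \dot y_i=0 .$$
The path is *from rest* if $z_0=0$.

The $0$-paths are the solutions of the relay network $\dot y\in\mathcal H(z)$. They exist for all time from every state, because $\mathcal H$ is bounded and upper semicontinuous with nonempty compact convex values [16]. They need not be unique.

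**Definition 2.** The matrix $R$ is *locking* if for every $q$ there is a vector $a$ such that every $0$-path of $(R,q)$ on $[0,\infty)$ has $\dot y(t)=a$ for all sufficiently large $t$.

This definition involves no noise, no rate, and no uniformity in $q$ or $z_0$. It nevertheless implies a uniform estimate.

**Proposition 1.** *If $R$ is locking, then it is a P-matrix, and there is $C=C(R)$ such that for all $q$ and $\eta$, every $\eta$-path of $(R,q)$ from rest satisfies*
$$\|y(t)-t\,a^*(q)\|\le C\eta\quad\text{for all }t.$$

The proof is in Appendix B. The difficulty is that neurons with very small equilibrium rates evolve on arbitrarily long time scales. We eliminate the fast neurons, accelerate the slow ones, and obtain a path of the same network with a less degenerate input.

#### 4.1.2 Discrete View

Our main result is the following.

**Theorem 1.** *For every $W\in\mathbb R^{n\times n}$, the following statements are equivalent.*

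**(a)** *The matrix $R=I-W$ is locking.*

**(b)** *Every $q$ has a unique equilibrium, and there is $C=C(W)$ such that for all $\lambda\in(0,1]$, all inputs, all $q$ and all $T\ge1$,*
$$\|a[T]-a^*(q)\|\le C\,\frac{1+E_T}{\Lambda_T}.\tag{4}$$

**(c)** *Every $q$ has a unique equilibrium, and in the IF model $u^+$ is bounded for each regular input.*

**(d)** *Every $q$ has a unique equilibrium, and in the IF model $\|a[T]-a^*(q)\|=o(T^{-1/2})$ for each $q$ and each regular input with mean $q$.*

The proof is in Appendix C. For a locking matrix, Eq. (4) has three consequences.

- IF firing rates converge to $a^*(q)$ whenever the average input converges to $q$, whether or not $u^+$ is bounded.
- For constant inputs, the IF error is at most $C/T$, with $C$ independent of the input.
- For LIF neurons with convergent weighted average input, the limiting error is at most $C(1-\lambda)$.

The order of Eq. (4) is optimal for every $W$. Given $T$ and $0\le E\le\Lambda_T-\frac12$, take $x[t]=\mathbf 1/(2\Lambda_T)$ and $q=(\frac12+E)\mathbf 1/\Lambda_T$. Then $E_T=E$, and no neuron fires up to time $T$. Since $\|q\|=\|\sigma(q)\|\le(1+\|W\|)\|a^*\|$, the error is at least $(\frac12+E)/((1+\|W\|)\Lambda_T)$.

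### 4.2 Explicit Conditions on the Weights

The matrix $R$ is *diagonally stable* if $\Gamma R+R^\top\Gamma$ is positive definite for some positive diagonal matrix $\Gamma$. This is a linear matrix inequality.

**Theorem 2.** *Every diagonally stable matrix is locking.*

The proof is in Appendix D. Taking $\Gamma=I$, Eq. (4) holds as soon as all eigenvalues of $(W+W^\top)/2$ are below $1$. This includes $\|W\|_2<1$, and it places no restriction on the antisymmetric part of $W$.

Eq. (4) also holds if the entrywise absolute value $|W|$ has spectral radius below $1$, and in particular if $\|W\|<1$. Indeed, $I-|W|$ is then a nonsingular M-matrix, hence diagonally stable [17], and $v^\top\Gamma Rv\ge|v|^\top\Gamma(I-|W|)|v|$.

Since locking matrices are P-matrices, the criterion is explicit in two standard cases. For symmetric $W$, it is equivalent to $\lambda_{\max}(W)<1$. For entrywise nonnegative $W$, it is equivalent to $W$ having spectral radius below $1$.

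We can also remove the boundedness assumption from the continuous IF model of [1], which has a delay $\Delta>0$ and no maximal firing rate. Let $Q(t)$ be the accumulated input current, assumed right-continuous and locally bounded with $Q(0)=0$. Under reset by subtraction, the spike counts vanish for $t\le0$ and satisfy, coordinatewise,
$$N(t)=\Big\lfloor\sup_{0\le s\le t}\big(WN(s-\Delta)+Q(s)\big)\Big\rfloor .$$

**Theorem 3.** *If $\|W\|_2<1$, there is $C=C(W)$ such that for all $Q,q,\Delta$ and $T>0$,*
$$\Big\|\frac{N(T)}T-a^*\Big\|\le\frac CT\Big(1+\Delta\|q\|+\sup_{0\le t\le T}\|Q(t)-tq\|\Big),$$
*where $a^*$ is the unique solution of $a^*=\mathrm{ReLU}(Wa^*+q)$.*

The proof is also in Appendix D.

### 4.3 Multi-layer Structure

In the multi-layer model of [1], layer $l\in\{2,\dots,L\}$ receives the spikes of layer $l-1$ through $F^l$ within the same time step. Layer $1$ receives those of layer $L$ through $W^1$ one step later. Let $W$ be the block cyclic matrix formed by these weights, and let $x[t]$ collect the external currents of all layers.

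**Corollary 1.** *Theorem 1 holds for the multi-layer model. In particular, Eq. (4) holds if $\|W^1\|_2\|F^L\|_2\cdots\|F^2\|_2<1$.*

This strengthens Theorem 3 of [1]. The proof is at the end of Appendix D.

## 5 Examples

We show the limits of Theorems 1 and 2 on rings with negative feedback. For $n\ge3$ and $g>0$, let
$$(Wv)_1=-gv_n,\qquad (Wv)_i=gv_{i-1}\quad(2\le i\le n).$$
The proper principal minors of $R$ equal $1$, and $\det R=1+g^n$. So the equilibrium is always unique. The condition of [1] is $g<1$.

The matrix $R$ is normal, with eigenvalues $1-ge^{\mathrm i\pi(2k+1)/n}$. Hence it is diagonally stable exactly when $g<\sec(\pi/n)$, in agreement with [14].

**Theorem 4.** *Consider the ring above.*

1. *Let $n=3$. If $g<2$, then Eq. (4) holds. If $g=2$, the IF error is $O(T^{-1/2})$ for every regular input, and is not $o(T^{-1/2})$ for some regular input. If $g>2$, the IF error does not tend to zero for some regular input.*
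2. *Let $n\ge4$ and $g=\sec(\pi/n)$. Then $R$ is locking, although it is not diagonally stable.*

The proof is in Appendix E. Part 1 shows that the exponent in Theorem 1(d) is sharp, and that uniqueness of the equilibrium does not suffice for convergence. In part 2, $R$ has purely imaginary eigenvalues. The rate model $\dot a=-a+\sigma(Wa+q)$ therefore has periodic orbits around every interior equilibrium, while the spiking network converges at the optimal rate.

## 6 Conclusion

We have characterized the FSNNs whose firing rates approach a unique equilibrium at rate $1/T$. For these networks, the boundedness of the residual potential under regular inputs is a consequence of the weights, and a single estimate covers all inputs and leak factors. Every other network with unique equilibria has a regular input whose error is at least of order $T^{-1/2}$ infinitely often.

## A Basic Properties of Paths

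For an equilibrium $a$ of $q$ and a path $y$ of $(R,q)$, we write
$$\zeta=q-Ra,\qquad e(t)=y(t)-ta,\qquad\text{so that}\qquad z(t)=z_0+t\zeta-Re(t).$$
Since $a\in\mathcal H(\zeta)$, we have $\zeta_i\dot e_i\le0$ and $\zeta_ie_i\le0$. We also use
$$\Phi_a(z)=\sum_i\big(\max(z_i,0)-a_iz_i\big)\ge0 .$$
This function is positively homogeneous, and it vanishes exactly when $a\in\mathcal H(z)$.

### A.1 Operations on Paths

**Scaling and restarting.** If $y$ is an $\eta$-path from $z_0$ and $c>0$, then $cy(\cdot/c)$ is a $c\eta$-path from $cz_0$. The function $y(t_0+\cdot)-y(t_0)$ is an $\eta$-path from $z(t_0)$. Also, $y$ is an $(\eta+\|z_0\|)$-path from rest.

**Flipping.** Replace $(y_i,z_i,a_i)$ by $(t-y_i,-z_i,1-a_i)$ on a set of coordinates with indicator $\chi$. With $\Sigma=I-2\operatorname{diag}\chi$, this maps paths and equilibria of $(R,q)$ bijectively to those of $(\Sigma R\Sigma,\ \Sigma q+\Sigma R\Sigma\chi)$. It preserves $\|e\|$, $\Phi$, locking and the P-matrix property.

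When $q$ and $a$ are fixed, we may therefore assume that all $a_i<1$, and we do so below. Then $\zeta\le0$, and the neurons split into
$$A=\{i:a_i>0\},\qquad D=\{i:a_i=\zeta_i=0\},\qquad G=\{i:\zeta_i<0\}.$$

**Padding.** A path of $(R_{JJ},q_J)$ extends to a path of $R$ by setting $y_i=0$, $z_{0,i}=0$ and $q_i=-\|R\|-1$ for $i\notin J$. Equilibria correspond by extension with zeros, and $\|e\|$ and $\Phi$ are unchanged. In particular, principal submatrices of locking matrices are locking.

**Limits.** Consider $\eta_k$-paths of $(R,q^k)$ with $\eta_k\to0$, $q^k\to q$, horizons tending to infinity, and initial states bounded above. Along a subsequence, the paths converge locally uniformly and the initial states converge in $[-\infty,\infty)^n$. Let $J$ be the set of coordinates with a finite initial limit. The limit path vanishes outside $J$. On $J$ it is a $0$-path of $(R_{JJ},q_J)$, because a strict sign of $z_i(t)$ fixes $\dot y_i^k$ near $t$ for all large $k$.

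**Elimination.** For a P-matrix, put $X=R_{AA}^{-1}R_{AD}$ and $\tilde R=R_{DD}-R_{DA}X$. Empty blocks are omitted. The matrix $\tilde R$ is a P-matrix, since its principal minors are ratios of principal minors of $R$. For any vector $v$ with $(Rv)_A=O(\epsilon)$ and $v_G=O(\epsilon)$,
$$v_A=-Xv_D+O(\epsilon),\qquad (Rv)_D=\tilde Rv_D+O(\epsilon).\tag{5}$$

*Proof of Lemma 1.* Let $a,a'$ be equilibria for $q,q'$. Monotonicity of $\mathcal H$ gives $(a-a')_i\,(q-q'-R(a-a'))_i\ge0$ for each $i$. For a P-matrix, Eq. (2) yields $\mu\|a-a'\|\le\|q-q'\|$.

Otherwise, some $v\ne0$ has $v_i(Rv)_i\le0$ for all $i$. After flipping and normalizing, $0\le v_i<1$. Set $q_i=(Rv)_i$ where $v_i>0$, and $q_i=-\|R\|$ elsewhere. Then both $0$ and $v$ are equilibria. ∎

### A.2 Paths that Do Not Saturate

Let $\epsilon>0$, and let $f$ be continuous. A continuous nondecreasing function $y$ is *$\epsilon$-reflected for $(R,f)$* if $Z=f-Ry$ has all coordinates at most $\epsilon$, and $y_i$ is constant on every interval on which $Z_i<-\epsilon$.

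**Lemma 2.** *For a P-matrix $R$, there are constants $K,K'$ with the following properties.*

1. *If $y$ is $\epsilon$-reflected on $[s,t]$ and each $f_i$ has oscillation at most $\epsilon$ there, then $\|y(t)-y(s)\|\le K\epsilon$.*
2. *If $y$ is $\epsilon$-reflected for $f(t)=tq$ and $y(0)=0$, there is a $K'\epsilon$-reflected $\bar y$ for the same $f$ with $\bar y(0)=0$, $\|\bar y-y\|\le K\epsilon$ and $\|\dot{\bar y}\|\le K\|q\|$.*

*Proof.* (1) We use induction on the dimension, the case of dimension zero being trivial. Let $K_0$ work for all proper principal submatrices, and put $B=3+\|R\|K_0$. Let $r$ be the first time at which some $Z_i\le-B\epsilon$, or $r=t$ if there is none. If $r>s$, then $Z(s)$ and $Z(r)$ lie in $[-B\epsilon,\epsilon]^n$. Hence $\|y(r)-y(s)\|\le\|R^{-1}\|(B+2)\epsilon$.

After $r$, as long as $Z_i<-\epsilon$, the coordinate $y_i$ is constant. The other coordinates then move by at most $K_0\epsilon$, so $Z_i\le(-B+1+\|R\|K_0)\epsilon=-2\epsilon$. By continuity this persists until $t$, which proves (1).

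(2) If $q=0$, take $\bar y=0$ and use (1). Otherwise, put $\ell=\epsilon/\|q\|$, extend $y$ by zero to negative times, and let $\bar y(t)=\ell^{-1}\int_{t-\ell}^ty$. By (1), $\|y(t)-y(t-\ell)\|\le K\epsilon$, which gives the two bounds on $\bar y$.

Moreover, $tq-R\bar y(t)$ is within $(1+K\|R\|)\epsilon$ of $Z(s)$ for all $s\ge0$ in $[t-\ell,t]$. If $\dot{\bar y}_i(t)>0$, then $Z_i(s)\ge-\epsilon$ for one such $s$. So $K'=2+K\|R\|$ works. ∎

### A.3 Uniform Attraction

**Lemma 3.** *Let $R$ be a P-matrix such that*
$$\inf_{t\ge0}\Phi_{a^*(q)}(z(t))=0\quad\text{for every }q\text{ and every }0\text{-path of }(R,q)\text{ on }[0,\infty).\tag{6}$$
*Fix $q$, and let $a=a^*(q)$.*

1. *There are a neighborhood of $q$ and a constant $C$ such that, for $q'$ in this neighborhood, every $\eta$-path of $(R,q')$ with $\Phi_a(z_0)=0$ satisfies $\Phi_a(z(t))\le C\eta$.*
2. *Along every $0$-path of $(R,q)$ on $[0,\infty)$, $\Phi_a(z(t))=0$ for all large $t$.*

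*Proof.* We claim that for some $\tau\ge1$ the following holds. If $\|q'-q\|\le1/\tau$, every $(1/\tau)$-path of $(R,q')$ on $[0,\tau]$ with $\Phi_a(z_0)=1$ reaches $\Phi_a=1/2$.

If not, take a limit of counterexamples with $\tau\to\infty$. The initial states are bounded above, and they are bounded below on $A$. Hence the set $J$ of finite coordinates contains $A$, and $a_J$ is the equilibrium of $(R_{JJ},q_J)$. The limit has $\Phi_{a_J}\ge1/2$ at all times. After padding, this contradicts Eq. (6).

By scaling, an $\eta$-path at a level $\Phi_a=\phi>0$ with $\phi\ge\tau\eta$ reaches $\phi/2$ within time $\tau\phi$, if it is defined that long. The function $t\mapsto\Phi_a(z(t))$ has Lipschitz constant at most $L=n(\|q\|+1+\|R\|)$.

For $\eta>0$, an excursion above the level $\tau\eta$ therefore lasts at most $\tau^2\eta$ and stays below $(\tau+L\tau^2)\eta$. This proves (1), and the case $\eta=0$ follows by letting $\eta\downarrow0$. For a $0$-path, the successive halving times are summable, so $\Phi_a$ reaches zero. It stays there by (1). ∎

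**Lemma 4.** *A P-matrix $R$ is locking if both of the following hold.*

**(i)** *For every $q$, every $0$-path on $[0,\infty)$ has $e(t)=o(t)$.*

**(ii)** *For every nonempty $J$ and every $a\in(0,1)^J$, every $0$-path of $(R_{JJ},R_{JJ}a)$ on $[0,\infty)$ has $\inf_t\|z(t)\|=0$.*

*Proof.* We first verify Eq. (6). Fix $q$, and put $Y=\sum_{i\notin A}y_i$. There is $\tau\ge1$ such that every $0$-path with $\Phi_a(z_0)=1$ either reaches $\Phi_a=1/2$ by time $\tau$, or has $Y(\tau)\ge1/\tau$.

Indeed, a limit of counterexamples would have $Y\equiv0$, and hence $z_i\le0$ for $i\notin A$. Its coordinates in $A$ would form a $0$-path of $(R_{AA},R_{AA}a_A)$ with $\Phi_{a_A}\ge1/2$. This contradicts (ii), and it is also impossible if $A$ is empty.

Suppose that a $0$-path has $\inf\Phi_a>0$. Divide time into stages. A stage starting at level $\phi$ ends when $\Phi_a=\phi/2$ or after time $\tau\phi$, whichever comes first. With $L$ as above, the function
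$$U=\Phi_a(z)-\tau(L\tau+1)Y$$
decreases by at least $\phi/2$ in either case. The stage lengths are bounded below, so their endpoints $t_j$ tend to infinity, and $U(t_j)\le U(0)-t_j/(2\tau)$. Since $\Phi_a\ge0$, this contradicts $Y(t)=o(t)$, which follows from (i). So Eq. (6) holds.

Now take any $0$-path on $[0,\infty)$. By Lemma 3(2), from some time $t_1$ on we have $z_A=0$ and $z_D\le0$. By (i), $z_i\to-\infty$ for $i\in G$, so we may assume that $y_G$ is constant after $t_1$. Apply Eq. (5) to $v=e(t)-e(t_1)$ with $\epsilon=0$. It gives
$$z_D(t)=z_D(t_1)-\tilde R\big(y_D(t)-y_D(t_1)\big).$$
Thus, after $t_1$, $y_D$ is $\epsilon$-reflected for $\tilde R$ with a constant $f$, for every $\epsilon>0$. By Lemma 2(1), $y_D$ is constant. By Eq. (5), so is $e_A$. Hence $\dot y=a$ after $t_1$. ∎

## B Proof of Proposition 1

Let $R$ be locking. Every equilibrium $a'$ gives a $0$-path $y=ta'$ from rest. So the vector in Definition 2 is the unique equilibrium, and $R$ is a P-matrix by Lemma 1. Every $0$-path eventually has $a\in\mathcal H(z)$, so Eq. (6) holds.

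We use induction on $n$, and assume the estimate for all proper principal submatrices. It suffices to treat $\eta>0$.

**Step 1: large inputs.** Suppose that $|q_i|\ge\|R\|+1$ for some $i$. Then $a_i=H(q_i)$, and $z_i(t)$ has the sign of $q_i$ and modulus at least $t$. So $|y_i(t)-ta_i|\le\eta$. The remaining coordinates $J$ form a $(1+\|R\|)\eta$-path from rest of $(R_{JJ},q_J-R_{Ji}a_i)$, whose equilibrium is $a_J$. The induction hypothesis gives the estimate uniformly for these $q$.

Call $q$ *good* if the estimate holds with one constant for all $q'$ in a neighborhood of $q$. The estimate is uniform on every compact set of good points. It therefore remains to show that every $q$ is good.

Below, $a,\zeta,A,D,G$ belong to $q$, and $a',\zeta'$ belong to $q'$. For a path of $(R,q')$, we write $e=y-ta'$.

**Step 2: every $q$ with $G\neq\emptyset$ is good.** Put $J=A\cup D$ and $\kappa=\min_{i\in G}|\zeta_i|$. Fix a small $\delta>0$. The implied constants in this step do not depend on $\delta$.

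There is $\tau\ge1/\delta$ such that, whenever $\|q'-q\|\le1/\tau$, every $(1/\tau)$-path of $(R,q')$ from rest on $[0,\tau]$ has a time $t_0\in[1,\tau]$ with
$$\|e(t_0)\|\le\delta t_0 .$$
Otherwise a limit $0$-path would satisfy $\|e(t)\|\ge\delta t$ for all $t\ge1$, contrary to locking.

By scaling, we may take $\eta=1/\tau$. Up to time $\tau$ we have $\|e\|\le\tau=\tau^2\eta$, so assume that the path is defined beyond $\tau$.

Lemma 1 gives $\zeta'=\zeta+O(\delta)$. For small $\delta$, it follows that $a'_G=0$, that $z_J(t_0)=O(\delta t_0)$, and that $z_i(t_0)<-\eta$ for $i\in G$. As long as the last inequalities persist, $y_G$ is constant. During this time, the coordinates $J$ restarted at $t_0$ form an $O(\delta t_0)$-path from rest of $(R_{JJ},q'_J)$, whose equilibrium is $a'_J$. By induction, $\|e(t)\|=O(\delta t_0)$. Therefore, for $i\in G$ and small $\delta$,
$$z_i(t)=t\zeta_i'-(Re(t))_i\le-\kappa t+O(\delta t)\le-\kappa/2<-\eta .$$
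So the inequalities persist on the whole remaining interval, and $\|e\|=O(\tau)=O(\tau^2\eta)$. Hence $q$ is good.

**Step 3: every $q$ with $G=\emptyset$ is good.** We use a second induction, on $|D|$. For $q'$ near $q$, we have $0<a'_i<1$ on $A$ and $a'_i<1$ on $D$. Thus $\zeta'_A=0$, $\zeta'_D\le0$, and $a_i'\zeta_i'=0$ for all $i$.

By Lemma 3(1), an $\eta$-path of $(R,q')$ from rest satisfies $(Re)_A=-z_A=O(\eta)$ and $z_D\le O(\eta)$. If $D$ is empty, this gives $e=O(\eta)$. Otherwise, Eq. (5) gives
$$e_A=-Xe_D+O(\eta),\qquad z_D=t\tilde q-\tilde Ry_D+O(\eta),\qquad\text{where }\tilde q=\zeta'_D+\tilde Ra'_D .\tag{7}$$
So $y_D$ is $O(\eta)$-reflected for $(\tilde R,t\tilde q)$. Let $\bar y$ be its smoothing from Lemma 2(2). It suffices to prove that $\bar y(t)-ta_D'=O(\eta)$.

If $a'_D=\zeta'_D=0$, then $\bar y=0$ and we are done. Otherwise, put $\rho=\max(\|a'_D\|,\|\zeta'_D\|)/\delta$, where $\delta\in(0,1)$ is chosen below. Define an accelerated system by
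$$
\hat a_D=a_D'/\rho,\qquad\hat\zeta_D=\zeta'_D/\rho,\qquad\hat a_A=\tfrac12\mathbf 1,\qquad\hat\zeta_A=0,\qquad\hat q=\hat\zeta+R\hat a,
$$
$$
\hat y_D(t)=\bar y(t/\rho),\qquad\hat y_A(t)=t\hat a_A-X\big(\hat y_D(t)-t\hat a_D\big).
$$
Then $\hat a$ is the equilibrium for $\hat q$. We have $\|\hat a_D\|\le\delta$ and $\|\dot{\hat y}_D\|\le K(1+\|\tilde R\|)\delta$. Hence $\dot{\hat y}\in[0,1]^n$ for a small $\delta$ that depends only on $R$ and the partition.

The state $\hat z=t\hat q-R\hat y$ satisfies
$$\hat z_A=0,\qquad\hat z_D(t)=(t/\rho)\tilde q-\tilde R\bar y(t/\rho).$$
Since $\bar y$ is $O(\eta)$-reflected, $\hat y$ is an $O(\eta)$-path of $(R,\hat q)$ from rest. The implied constant is independent of $\rho$.

The input $\hat q$ lies in the compact set of all vectors $\hat\zeta+R\hat a$ with
$$\hat a_A=\tfrac12\mathbf 1,\quad\hat\zeta_A=0,\quad\hat a_D\ge0\ge\hat\zeta_D,\quad\hat a_D^\top\hat\zeta_D=0,\quad\max(\|\hat a_D\|,\|\hat\zeta_D\|)=\delta .$$
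At each point of this set, either $\hat\zeta\ne0$, or the equilibrium has fewer than $|D|$ coordinates in $\{0,1\}$. So each point is good, by Step 2 or by the second induction. Therefore $\hat y(t)-t\hat a=O(\eta)$, uniformly over the set. Its coordinates in $D$ give $\bar y(t)-ta'_D=O(\eta)$, and Eq. (7) completes the proof. ∎

## C Proof of Theorem 1

### C.1 Passing between Spikes and Paths

Summing Eq. (1) gives $u[t]=WS[t-1]+\Lambda_tq+d[t]-S[t]$. Hence
$$P[t]=\Lambda_tq-RS[t]+d[t]+\nu[t],\qquad\nu[t]=s[t]-\mathbf 1-W(S[t]-S[t-1]).\tag{8}$$
Since $S[t]-S[t-1]=s[t]-(1-\lambda)S[t-1]\in[-1,1]^n$, we have $\|\nu[t]\|\le1+\|W\|$.

**Lemma 5.** *For every $\lambda$, input, $q$ and $T$, there is an $\eta$-path of $(R,q)$ from rest with $y(\Lambda_T)=S[T]$ and $\eta=E_T+2+2\|W\|$.*

*Proof.* Put $r_t=\lambda^{T-t}\Lambda_t$. Then $r_0=0$, $r_T=\Lambda_T$, and $r_t-r_{t-1}=\lambda^{T-t}\le1$. Let $y(0)=0$ and $\dot y=s[t]$ on $(r_{t-1},r_t)$. Then $y(r_t)=\lambda^{T-t}S[t]=r_ta[t]$. For $r\in(r_{t-1},r_t]$, this gives
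$$y(r)=ra[t]+(r_t-r)(a[t]-s[t]).$$
Together with Eq. (8), we obtain
$$\frac r{\Lambda_t}P[t]-z(r)=(r_t-r)R(a[t]-s[t])+\frac r{\Lambda_t}\big(d[t]+\nu[t]\big).$$
As $r/\Lambda_t\le\lambda^{T-t}$, the right side has norm at most $\eta$. So $z_i(r)>\eta$ forces $s_i[t]=1$, and $z_i(r)<-\eta$ forces $s_i[t]=0$. ∎

**Lemma 6.** *For every $\eta$-path $y$ of $(R,q)$ on $[0,\infty)$, there is a regular input with mean $q$ for which the IF network has $S[t]=\lfloor y(t)\rfloor$ at all integer times.*

*Proof.* Define $S[t]=\lfloor y(t)\rfloor$ and $s[t]=S[t]-S[t-1]\in\{0,1\}^n$, and define $\nu[t]$ by Eq. (8).

If $s_i[t]=1$, then $y_i$ is not constant on $[t-1,t]$, so $z_i\ge-\eta$ somewhere on this interval. If $s_i[t]=0$, then $y_i$ increases by less than $1$, so $z_i\le\eta$ somewhere on it.

The vector $P^0[t]=tq-RS[t]+\nu[t]$ is within a fixed distance of $z$ on $[t-1,t]$. Hence there is $B$ such that $P^0_i[t]>-B$ when $s_i[t]=1$, and $P_i^0[t]<B$ when $s_i[t]=0$. Put $d[0]=0$, $d[t]=B(2s[t]-\mathbf 1)$ and $x[t]=q+d[t]-d[t-1]$. Then $s[t]=H(P^0[t]+d[t])$, so these spikes solve the recursion (1). ∎

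### C.2 The Implications (a) ⇒ (b) ⇒ (c) ⇒ (d)

Proposition 1 and Lemma 5 show that (a) implies (b).

For a regular input, Eq. (3) gives $u^+[t]=t\,r[t]+O(1)$, where $r[t]=\sigma(Wa[t]+q)-a[t]$. Since $\|r[t]\|\le(1+\|W\|)\|a[t]-a^*(q)\|$, statement (b) implies (c).

Finally, $a[t]+r[t]$ is the equilibrium for $q-Wr[t]$. By Lemma 1,
$$\|a[t]-a^*(q)\|\le(1+\|W\|/\mu)\|r[t]\|.$$
So (c) gives an error $O(1/t)$, and in particular it implies (d).

### C.3 The Implication (d) ⇒ (a)

Assume (d). Then $R$ is a P-matrix. By Lemma 6 and padding,
$$e(t)=o(\sqrt t)\quad\text{for every }\eta\text{-path on }[0,\infty)\text{ of every principal submatrix of }R.\tag{9}$$
This gives condition (i) of Lemma 4. Suppose that condition (ii) fails for some $J$ and $a\in(0,1)^J$. We will amplify the persistent oscillation using bounded errors, and contradict Eq. (9). To simplify notation, write $R$ for $R_{JJ}$.

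Let $y$ be the offending $0$-path, and put $v=-R^{-1}z$, which differs from $e$ by a constant. After scaling, $\|v\|\ge1$ at all times. By Eq. (9), $M(s)=\max_{[0,s]}\|v\|$ is $o(s)$. Set
$$B=3\big/\min_i\min(a_i,1-a_i),\qquad c=\min(1,1/\|R\|).$$

**Cutting the path.** Let $s_0=0$, and let $s_{j+1}$ be the first solution of $s_{j+1}-s_j=BM(s_{j+1})$. It exists because $M$ is continuous, positive and sublinear. Put $M_j=M(s_{j+1})\ge1$. Since $\dot y=a+\dot v$, for every $i$,
$$\int_{s_j}^{s_{j+1}}\dot y_i\ge3M_j-2M_j\ge1,\qquad\int_{s_j}^{s_{j+1}}(1-\dot y_i)\ge1 .\tag{10}$$

**Enlarging the pieces.** Put $r_0=1$, $t_0=0$, and
$$r_{j+1}=r_j+c/M_j,\qquad t_{j+1}=t_j+Br_jM_j .$$
Define $f(t_j+r_j\theta)=r_jv(s_j+\theta)$ for $0\le\theta<BM_j$. On each window $[t_j,t_{j+1})$, the functions $h=a+\dot f$ and $w=-Rf$ satisfy $h\in\mathcal H(w)$ and $\|\dot w\|\le\|R\|$ almost everywhere. At $t_{j+1}$, the function $f$ jumps by $(c/M_j)v(s_{j+1})$, which has norm at most $c$.

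**Absorbing the jumps.** Fix a window and a coordinate $i$, and let $\Omega$ be the part of the window where $|w_i|<1$. We claim that
$$\int_\Omega h_i\ge c,\qquad\int_\Omega(1-h_i)\ge c .$$
If $w_i<1$ throughout the window, then $h_i$ vanishes outside $\Omega$, and the first bound follows from Eq. (10). Otherwise $w_i\ge1$ somewhere. By the second inequality of Eq. (10), also $w_i\le0$ somewhere. So $w_i$ spends time at least $1/\|R\|$ in $(0,1)$, where $h_i=1$. This proves the first bound, and the second is symmetric.

We can therefore change $h_i$ on $\Omega$, in one direction and within $[0,1]$, so that its integral changes by exactly the jump of $f_i$ at the end of the window. Do this for all windows and coordinates. Call the result $\tilde h$, and let $\tilde y(t)=\int_0^t\tilde h$. Then
$$\|\tilde y(t)-ta+f(0)-f(t)\|\le c\quad\text{for all }t.\tag{11}$$
The state of $\tilde y$ started from $w(0)$ is thus within distance $1$ of $w$. As $\tilde h_i=h_i$ wherever $|w_i|\ge1$, the function $\tilde y$ is a $2$-path of $(R,Ra)$.

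**Growth.** The sequence $M_j$ is nondecreasing, so $r_j\ge c(j+1)/M_j$. Consequently,
$$t_{j+1}\le B(j+1)r_jM_j\le(B/c)(r_jM_j)^2 .$$
There is $\beta>0$ such that $\max_{[s_j,s_{j+1}]}\|v\|\ge\beta M_j$ for infinitely many $j$. Indeed, take $\beta=1$ if $M$ is unbounded, and $\beta=1/\sup M$ otherwise. On the corresponding windows, $\sup\|f\|\ge\beta\sqrt{ct_{j+1}/B}$. Since $t_j\to\infty$, Eq. (11) gives
$$\limsup_{t\to\infty}\frac{\|\tilde y(t)-ta\|}{\sqrt t}>0,$$
which contradicts Eq. (9). So condition (ii) holds, and Lemma 4 gives (a). ∎

## D Proof of Theorem 2, Theorem 3 and Corollary 1

### D.1 Proof of Theorem 2

A diagonally stable matrix satisfies Eq. (2), so it is a P-matrix. Along a $0$-path, $\dot z_i=0$ almost everywhere on $\{z_i=0\}$, and $\dot y_i=H(z_i)$ almost everywhere else. Therefore
$$\frac d{dt}\Phi_a(\Gamma z)=\dot e^\top\Gamma\dot z=\dot e^\top\Gamma\zeta-\dot e^\top\Gamma R\,\dot e\quad\text{almost everywhere.}\tag{12}$$
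The first term on the right is nonpositive, and $\Phi_a\ge0$. Hence $\int_0^\infty\|\dot e\|^2<\infty$. By the Cauchy–Schwarz inequality, condition (i) of Lemma 4 holds.

Principal submatrices of $R$ are diagonally stable, so the same integral is finite for their paths. For $a\in(0,1)^J$, a nonzero state forces $\|\dot e\|\ge\min_i\min(a_i,1-a_i)$. This gives condition (ii). ∎

### D.2 Proof of Theorem 3

Let $\gamma=\|W\|_2$, and let $\epsilon$ be the quantity in parentheses in the statement. All implied constants depend only on $W$. We first bound the finite number
$$B=\sup_{t\le T}\|N(t)-N(t-\Delta)\|.$$

For right-continuous functions $Y$ of bounded variation on $(-\infty,T]$ that vanish for $t\le0$, define
$$\mathcal TY(t)=\sup_{s\le t}\big(WY(s-\Delta)+\max(s,0)\,q\big).$$
This map is $\|W\|$-Lipschitz in the uniform norm, and $\sup\|N-\mathcal TN\|\le\epsilon$. So $\sup\|N-\mathcal T^kN\|=O(\epsilon)$ for each fixed $k$.

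Let $\ell(Y)$ be the supremum over $t\le T$ of the Euclidean total variation of $Y$ on $(t-\Delta,t]$. The Stieltjes measure of the running supremum of a scalar function $f_i$ is dominated by $|df_i|$. Comparing densities with respect to a common measure shows that a coordinatewise running supremum does not increase Euclidean variation. Hence
$$\ell(\mathcal TY)\le\gamma\,\ell(Y)+\Delta\|q\|_2 .$$
As $N$ is nondecreasing, $\ell(N)\le nB$. Choose $k$ with $n\gamma^k\le1/2$. Then
$$B\le\ell(\mathcal T^kN)+2\sup\|N-\mathcal T^kN\|\le B/2+O(\epsilon),$$
so $B=O(\epsilon)$.

Now put $y(t)=\Delta^{-1}\int_{t-\Delta}^tN$ and $z(t)=tq-Ry(t)$. Then $y-N=O(\epsilon)$. For $s\ge0$ in $[t-\Delta,t]$, the vector $z(t)$ is within $O(\epsilon)$ of the potential
$$u(s)=WN(s-\Delta)+Q(s)-N(s).$$
By the definition of $N$, we always have $u_i<1$. If $\dot y_i(t)>0$, then $N_i$ increases on $(t-\Delta,t]$, so the supremum of $u_i$ on this interval is nonnegative. Thus $z\le O(\epsilon)$, and $z_i\ge-O(\epsilon)$ almost everywhere on $\{\dot y_i>0\}$.

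For large $M$, the function $y/M$ is therefore an $O(\epsilon/M)$-path of $(R,q/M)$ from rest, and the equilibrium of this system is $a^*/M$. Theorem 2 and Proposition 1 give $\|y(T)-Ta^*\|=O(\epsilon)$. The factor $M$ cancels because the constant in Proposition 1 does not depend on the input. ∎

### D.3 Proof of Corollary 1

For the multi-layer model, Eq. (8) holds with only the delayed block $W^1$ kept in $\nu[t]$, and the bound on $\nu[t]$ is unchanged. The relation $u^+[t]=t\,r[t]+O(1)$ for regular inputs is unchanged as well. The recursion still determines the spikes uniquely, one layer after another. So Appendix C applies as written.

Under the product condition, choose a positive diagonal matrix $\Theta$, constant on each layer, such that every block of $\Theta W\Theta^{-1}$ has spectral norm below $1$. The block cyclic form gives $\|\Theta W\Theta^{-1}\|_2<1$. Then $R$ is diagonally stable with $\Gamma=\Theta^2$, and Theorem 2 applies. ∎

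## E Proof of Theorem 4

### E.1 The Critical Gain

Let $g=\sec(\pi/n)$, so that $R+R^\top$ is positive semidefinite. Fix $q$; constants in this appendix may depend on it. Along a path, put
$$V=\Phi_a(z)-\zeta^\top e=\Phi_a(z)+\sum_i|\zeta_i||e_i| .$$
By Eq. (12), $\dot V=-\dot e^\top R\dot e\le0$ along $0$-paths. Moreover, every $\eta$-path satisfies
$$\|e(t)\|\le C\Big(\eta+\|z_0\|+\max_{s\le t}V(s)\Big).\tag{13}$$
To see this, let $\epsilon$ be any number larger than the quantity in parentheses. On $[0,t]$ we have $e_G=O(\epsilon)$, $(Re)_A=O(\epsilon)$ and $z_D\le O(\epsilon)$. By Eq. (5), $y_D$ is $O(\epsilon)$-reflected for $(\tilde R,0)$. Lemma 2(1) bounds $e_D=y_D$, and Eq. (5) bounds $e_A$.

### E.2 Three Neurons

The case $g<2$ follows from Theorems 1 and 2.

**Lower bounds.** Let $g\ge2$. After flipping neuron $2$, we have $(Ry)_i=y_i+gy_{i-1}$ with cyclic indices. Take $q=\mathbf 1$, so that $a=\mathbf 1/(1+g)$ and $\zeta=0$.

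From the state $(0,0,-b)$ with $b>0$, the choice $\dot y=(1,0,0)$ is admissible for time $b$ and leads to $(0,-(g-1)b,0)$. This is a cyclic shift of the initial state, multiplied by $g-1$. Repeating the construction gives a $0$-path on $[0,\infty)$.

For $g=2$, its state is periodic and $\dot y$ is not eventually constant. So $R$ is not locking, and Theorem 1 gives a regular input whose error is not $o(T^{-1/2})$. For $g>2$, the durations and amplitudes grow geometrically at the same rate, so $e(t)/t\not\to0$. Lemma 6 realizes this path by a regular input.

**Upper bound for $g=2$.** Consider an $\eta$-path from rest, with $\eta>0$ fixed. Since $e_i(Re)_i=te_i\zeta_i-e_iz_i\le-e_iz_i$, Eq. (2) gives $\mu\|e\|\le\|z\|$. Hence $V\le C\|z\|$.

Suppose that $\|z(t_0)\|\ge4\eta$. Restart the path $y$ at $t_0$, and compare it with a $0$-path $y'$ from the same state. For a time $c\|z(t_0)\|$, with $c>0$ a constant, a coordinate of largest initial modulus keeps its sign and stays outside $[-\eta,\eta]$ on both paths. The paths agree in this coordinate. On the same interval, for every $i$,
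$$\sup|y_i-y_i'|\le\eta+g\sup|y_{i-1}-y'_{i-1}| .$$
Indeed, where $y_i-y_i'$ exceeds the right side, we have $z_i'-z_i>\eta$. Then $z_i<-\eta$ or $z'_i>0$, and in both cases $\dot y_i\le\dot y_i'$. The opposite sign is symmetric.

Going around the ring gives $y-y'=O(\eta)$. Since $V$ does not increase along $0$-paths, there are $c_1,C_1>0$ with the following property: if $V(t_0)=b\ge C_1\eta$, then $V<b+C_1\eta$ on $[t_0,t_0+c_1b]$.

So the first passage from level $kC_1\eta$ to level $(k+1)C_1\eta$ takes time at least $c_1kC_1\eta$. Summing over $k$ gives $\max_{s\le t}V(s)=O(\eta+\sqrt{\eta t})$. By Eq. (13) and Lemma 5, the error is $O(T^{-1/2})$ for every regular input.

### E.3 Four or More Neurons

Let $n\ge4$ and $g=\sec(\pi/n)$. We check the conditions of Lemma 4. Along a $0$-path, $V$ is bounded, so Eq. (13) gives condition (i).

For a proper subset $J$, the matrix $|W_{JJ}|$ is nilpotent. So $R_{JJ}$ is diagonally stable by Section 4.2, and condition (ii) holds for $J$ by Appendix D.1.

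It remains to treat $a\in(0,1)^n$ and $q=Ra$. Suppose that a $0$-path has $\inf\|z\|>0$. Then $\Phi_a(z)$ decreases to a positive limit, and $z$ is bounded. A limit of restarted paths is a $0$-path with bounded state along which $\Phi_a(z)$ is a positive constant.

On this path, almost everywhere, $\dot e\ne0$ because $\Phi_a(z)=\dot e^\top z$. Also, $\dot e$ belongs to
$$\mathcal K=\ker(R+R^\top)=\big\{(\rho\cos(\phi+j\pi/n))_{j=1}^n:\ \rho,\phi\in\mathbb R\big\}.$$
This plane is invariant under $R$, so $\dot z\in\mathcal K\setminus\{0\}$ almost everywhere. A nonzero vector of $\mathcal K$ has at most one zero coordinate. In particular, any two coordinates determine a vector of $\mathcal K$.

Let $\Omega$ be the open set of times $t>0$ at which $z$ has at least two nonzero coordinates. Near such a time, two coordinates of $\dot e$ are constant, and hence so is $\dot e$. Thus $z$ is affine and nonconstant on each component of $\Omega$. Since $z$ is bounded, every component is bounded.

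At almost every time outside $\Omega$, at least $n-1$ coordinates of $\dot z$ vanish, which is impossible for a nonzero vector of $\mathcal K$. So $\Omega$ has full measure, and it has a component $(t_1,t_2)$ with $t_1>0$.

Each of $z(t_1)$ and $z(t_2)$ has at most one nonzero coordinate. Their difference is therefore a nonzero vector of $\mathcal K$ with at least $n-2\ge2$ zero coordinates. This contradiction proves condition (ii). ∎

## F Discussion of Limitations

The constant in Eq. (4) is obtained by compactness. It depends on $W$, and we give no numerical bound for it. Locking is an exact dynamical criterion, but we do not give a procedure that decides it for an arbitrary matrix. The slowly converging inputs in Theorem 1 vary in time and may drive every neuron, so a restricted family of inputs could admit more weight matrices. For the continuous model with delay, we treat only IF neurons under $\|W\|_2<1$.
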